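# What Is a Pre-Trained Model Worth on a New Modality? A Sharp Threshold for Cross-Modal Fine-Tuning Under an Unknown Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal fine-tuning rests on the hope that a model pre-trained on one modality saves data on another. Existing bounds relate the target error to feature alignment and target fitting, but they do not say how much data can be saved. We answer this question for classification on the unit sphere of $\mathbb R^d$, with bounded input density, when the new modality is recorded in an unknown orthonormal basis. Suppose that each target sample carries at most $a$ nats for alignment and $b$ nats for fitting. For $n=o(d^2)$ and any fixed $\delta>0$, one learner trained from scratch on $(1+\delta)n+O(e^{(1+\delta)(a+b)n/d})$ samples matches every model fine-tuned on $n$ samples, on every task, within any fixed cross-entropy tolerance. A matching lower bound gives a sharp threshold at $n=d\log d/(a+b)$. Below it, no pre-trained model saves a constant fraction of the data. At $t>1$ times the threshold, the best pre-trained model is worth $d^{\,t+o(1)}$ samples. The results concern sample size and place no limit on computation.

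## 1 Introduction

Language and vision models are now fine-tuned on protein sequences, physiological signals and solutions of differential equations. The usual recipe learns an embedder that maps the new inputs into the pre-trained representation space, and then fits the target labels. ORCA (Shen et al., 2023) trains the embedder by optimal transport. PARE (Cai et al., 2024) mixes source and target features, and MoNA (Ma et al., 2024) uses bi-level optimization. Ablations have nevertheless questioned how much alignment and pre-training contribute (García-de-Herreros et al., 2024).

Tran et al. (2026a) gave this recipe a theoretical basis. They bound the target error by the source error plus three terms: feature alignment, feature-label distortion and target fitting. Their bound evaluates a given embedder on the population. In practice the embedder must be learned from target data, and the same data could train a model from scratch. This leaves the basic question open:

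**How many target samples can a pre-trained model save on a new modality, and how do feature alignment and target fitting determine that number?**

We study a simple model of a modality gap, in which the target inputs are unit vectors expressed in an unknown basis. The fine-tuner may know the entire target distribution up to this rotation. For such a perfectly matched source, the correct embedder and the source head make all three terms of Tran et al. vanish. We show that even this source is statistically worthless until the sample size crosses an explicit threshold. Our contributions are as follows.

**Theoretical Analysis.** For tasks with bounded input density and finitely many labels, alignment and fitting enter through one quantity, $r=(a+b)n/d$. The threshold is $r=\log d$. Above it, and for $n=o(d^2)$, fine-tuning on $n$ samples can replace $e^{(1+o(1))r}$ samples and no more (Section 2).

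**Algorithm Design.** We construct a from-scratch learner that competes with all pre-trained models at once. The main step shows that, as far as $n$ samples can tell, every task has a description of about $e^r$ bits up to rotation (Section 3).

**Tightness.** For every admissible pair $(a,b)$, we construct tasks that attain the exponent $r$ (Section 4).

## 2 Theoretical Analysis

We first specify the tasks and the fine-tuning benchmark, and then state the results.

### 2.1 Problem Setting and Notations

Let $S$ be the unit sphere in $\mathbb R^d$, $d\ge3$, with uniform probability measure $\sigma$. A sample is a pair $z=(x,y)\in S\times[q]$, where $q\ge2$. A *task* is a probability density $p$ with respect to $\omega=\sigma\otimes\mathrm{Unif}[q]$. For $W\in O(d)$ write $Wz=(Wx,y)$ and $f_W(z)=f(Wz)$. Haar probability measure is denoted by $dW$, and logarithms are natural.

**Definition 1 (Generalized Error).** A possibly randomized learner $\mathcal A$ maps $n$ independent samples from $p$ to a predictor $\pi(y\mid x)$. Its error is
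$$\mathrm{err}_n(\mathcal A,p)\triangleq-\mathbb E\log\pi(y\mid x),$$
where the expectation includes the training data and a fresh pair $(x,y)\sim p$.

**Definition 2 (Best Fine-Tuned Error).**
$$\mathrm{opt}_n(p)\triangleq\inf_{\mathcal A}\ \sup_{W\in O(d)}\ \mathrm{err}_n(\mathcal A,p_W).$$

The learner in this infimum may depend on $p$. It may therefore contain any pre-trained model and any source data, and use any combination of alignment and fitting. It only lacks the basis of the new modality.

Some methods have the same error in every basis. An example is stochastic gradient descent on any network that reads its input only through a dense layer with i.i.d. centered Gaussian initialization (Ng, 2004; Li et al., 2021). For these methods, $\mathrm{opt}_n(p)$ bounds the error on $p$ itself from below.

### 2.2 Main Result

Two kinds of information help to locate the embedder.

**Alignment information.** A non-uniform input distribution can be matched with the source features without using labels.

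**Fitting information.** Labels can be matched with the predictions of the source head.

**Theorem 3 (Informal Statement).** *Consider tasks with bounded input density, an unknown basis, a fixed error tolerance and $n\ll d^2$. Fine-tuning on $n$ samples can be matched from scratch with about*
$$n+\exp\Big(\frac nd\,\big(\textbf{Alignment information}+\textbf{Fitting information}\big)\Big)$$
*samples, and the exponent cannot be reduced.*

The next two definitions make this precise.

**Definition 4 (Task Class).** Fix $a\ge0$, $0<b\le\log q$ and $B\ge e^a$. The class $\mathcal P$ consists of the tasks whose input marginal $p_X$ and mutual information satisfy
$$\mathrm{KL}(p_X\,\|\,\sigma)\le a,\qquad I(x;y)\le b,\qquad dp_X/d\sigma\le B .$$
We write $\kappa=a+b$, $\Lambda=qB$ and $r=\kappa n/d$.

The class is invariant under rotations, and every $p\in\mathcal P$ satisfies $p\le\Lambda$. No smoothness or low-dimensional structure is assumed.

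**Definition 5 (Worth of Pre-Training).** $N_\varepsilon(n)$ is the least $N$ for which a single learner $\mathcal A$ satisfies
$$\mathrm{err}_N(\mathcal A,p)\le\mathrm{opt}_n(p)+\varepsilon\qquad\text{for all }p\in\mathcal P .$$

This *from-scratch* learner knows $d,n,\varepsilon$ and the class, but nothing else about $p$. Throughout, $c$ and $C$ are positive constants that depend only on $a,b,B,q$ and the stated accuracy parameters.

**Theorem 6 (Formal Statement).** *Fix $\varepsilon,\delta\in(0,1)$.*

1. *If $1\le n\le cd^2$, then $N_\varepsilon(n)\le(1+\delta)n+Ce^{(1+\delta)r}$.*
2. *For every $n\ge1$, $N_\varepsilon(n)\le(1+\delta)n+Ce^{Cr}$.*
3. *If $\varepsilon<b$, $d\to\infty$ and $\liminf r/\log d>1$, then $\log N_\varepsilon(n)\ge(1-o(1))\,r$.*

**Corollary 7 (Sharp Threshold).** *Fix $0<\varepsilon<\min(b,1)$ and let $n,d\to\infty$.*

- *If $\limsup r/\log d<1$, then $N_\varepsilon(n)\le(1+o(1))\,n$.*
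- *If $\liminf r/\log d>1$ and $n=o(d^2)$, then $N_\varepsilon(n)=e^{(1+o(1))r}$.*

*Proof.* In the first case, $e^{(1+\delta)r}=o(n)$ for small $\delta$: it is bounded when $n\le d$ and is $o(d)$ otherwise. In the second case, $n\le e^r$ eventually. Apply Theorem 6 and let $\delta\to0$. ∎

For example, take binary classification with uniform inputs, so that $a=0$ and $b=\log2$. The threshold is $d\log_2d$, and above it the worth is $2^{(1+o(1))n/d}$. Informative inputs lower the threshold, with one nat of alignment information counting exactly as much as one nat of fitting information. The density bound $B$ affects only the constants.

Tran et al. (2026a) recalibrate the source head to make its loss Lipschitz. When the task itself is Lipschitz, the exponential gain disappears. The natural scale is $\sqrt d$, since $\sqrt d\,x$ has coordinates of unit variance.

**Theorem 8 (Lipschitz Tasks).** *Restrict $\mathcal P$ to the tasks for which each $p(\cdot,y)$ is $\tau\sqrt d$-Lipschitz. There are $k,C$, depending only on $\tau,\varepsilon,\delta,a,b,B,q$, such that for all $n\ge1$,*
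$$N_\varepsilon(n)\le(1+\delta)n+C(1+n/d)^k .$$

Here the second term is $o(n)$ whenever $n\to\infty$ and $n\le d^{1+1/k}$.

## 3 Algorithm Design

This section proves the upper bounds. The from-scratch learner holds a finite library of synthetic source models, chosen before any data are seen. Stage 1 fine-tunes every model in the library. Stage 2 combines the resulting predictors.

### 3.1 Building the Library

Finitely many samples can concentrate the posterior of $W$ only to a limited extent. We compare tasks through all posteriors of limited concentration.

**Definition 9 (Visible Distance).** For a probability density $\rho$ on $O(d)$, put $T_\rho f=\int f_W\,\rho(W)\,dW$. For $K\ge1$ define
$$\|f\|_{(K)}\triangleq\sup_{\rho\le e^K}\|T_\rho f\|_2,\qquad \mathrm{dist}_K(p,p')\triangleq\min_{V\in O(d)}\|p-p'_V\|_{(K)} .$$

The seminorm is rotation invariant and at most $\|f\|_2$. In particular, $\mathrm{dist}_K$ is a pseudometric.

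**Proposition 10 (Small Library).** *Fix $\eta,\delta\in(0,1)$. For each $K\ge1$ there is an $\eta$-net $\mathcal N\subset\mathcal P$ for $\mathrm{dist}_K$ with*

1. *$\log|\mathcal N|\le Ce^{(1+\delta)K/d}$ if $K\le cd^2$;*
2. *$\log|\mathcal N|\le Ce^{CK/d}$ in all cases.*

*The class in Theorem 8 has such a net with $\log|\mathcal N|\le C(1+K/d)^k$, where $C,k$ also depend on $\tau$.*

The proof is in Appendix A. The next result shows that a nearby library model can replace the true task in Bayesian fine-tuning. Write
$$p^{[j]}(z_1,\dots,z_j)=\int\prod_{i\le j}p(Wz_i)\,dW .$$

**Proposition 11 (Substitution).** *Let $n'\ge1$, $\eta\in(0,1)$, $v=4(1+\log^2\Lambda)$, $L=1+\log(\Lambda/\eta)$, and*
$$K=\kappa n'+\sqrt{vn'/\eta}+\log(1/\eta)+1.\tag{1}$$
*If $p,p_0\in\mathcal P$ and $\mathrm{dist}_K(p,p_0)\le\eta$, then $\bar p=(1-\eta)p_0+\eta$ satisfies*
$$\mathrm{KL}\big(p^{[n']}\,\|\,\bar p^{[n']}\big)\le22\,\eta Ln'.$$

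The proof is in Appendix B.

### 3.2 Learning the Target Predictor

Put $n'=n+\lceil\delta n/4\rceil$, so that $n'/(n'-n)\le5/\delta$. Choose $\eta$ with $110\eta L/\delta\le\varepsilon/2$. Let $\mathcal N$ be the library for the value of $K$ in (1).

**Stage 1.** Draw $n'$ samples. For $p_0\in\mathcal N$, let $\pi_j(y\mid x)$ be the conditional law of the next label under $\bar p^{[j+1]}$, given $z_1,\dots,z_j$ and the next input $x$. Let $\pi^{p_0}$ be the average of $\pi_j$ over $n\le j<n'$.

**Stage 2.** Draw $N_2=\lceil2\varepsilon^{-1}\log|\mathcal N|\rceil$ fresh samples. After $t$ of them, mix the predictors $\pi^{p_0}$ with weights proportional to the probability they gave to those $t$ labels. Output the average of these mixtures over $0\le t\le N_2$. This is the progressive mixture rule (Yang and Barron, 1999).

*Proof of Theorem 6(1), Theorem 6(2) and Theorem 8.* Fix $p$ and choose $p_0\in\mathcal N$ within distance $\eta$. The densities $\bar p^{[j]}$ are invariant under a common rotation of all inputs. The error of $\pi^{p_0}$ is therefore the same for every $p_W$, and we may compute it with $W$ Haar distributed.

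Let $H_j$ be the conditional entropy of $y_{j+1}$ given $x_{j+1},z_1,\dots,z_j$ under $p^{[j+1]}$. It is the least Haar-averaged error achievable from $j$ samples. Hence $H_j\le H_n\le\mathrm{opt}_n(p)$ for $j\ge n$.

The error of $\pi_j$ equals $H_j$ plus a conditional KL divergence. By the chain rule, these divergences sum to at most $\mathrm{KL}(p^{[n']}\|\bar p^{[n']})$. Convexity of the loss and Proposition 11 bound the error of $\pi^{p_0}$ by
$$\mathrm{opt}_n(p)+\frac{22\eta Ln'}{n'-n}\le\mathrm{opt}_n(p)+\frac\varepsilon2 .$$

On any $N_2+1$ samples, the cumulative loss of the Stage 2 mixtures exceeds that of $\pi^{p_0}$ by at most $\log|\mathcal N|$. Taking expectations and using convexity again, Stage 2 adds at most $\varepsilon/2$. Thus $N_\varepsilon(n)\le n'+N_2$.

Finally, (1) gives $K\le(1+\delta/3)\kappa n+C$. Apply Proposition 10 with $\delta/3$ in place of $\delta$, and use $(1+\delta/3)^2\le1+\delta$. ∎

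## 4 Tightness Analysis

The most valuable source models store a large table along a single direction. Locating that direction to the width of one of $M$ cells costs about $d\log M$ nats. Learning the table from scratch costs about $M$ samples.

Assume that $d\to\infty$ and $\liminf r/\log d>1$. Take $\delta>0$ small enough that $\liminf(1-\delta)r/\log d>1$, and put
$$M=\lfloor e^{(1-\delta)r}\rfloor,\qquad M'=\lceil e^{-a}M\rceil .$$
Then $n/M\to0$, $d/n\to0$ and $\log M=o(n)$.

Divide $[-1,1]$ into $M$ intervals of equal probability under the law of $x_1$, $x\sim\sigma$. For $w\in S$, the *cell* $c_w(x)$ is the index of the interval containing $\langle w,x\rangle$. Let $U:[M]\to\{0,1,\dots,q\}$ be uniform among the tables with exactly $M'$ nonzero entries.

Let $Q(y\mid u)$, $u\in[q]$, be the mixture of the identity channel and the uniform channel whose rows have entropy $\log q-b$. Set $Q(\cdot\mid0)=0$ and define
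$$p_{U,w}(x,y)=\frac{M}{M'}\;q\,Q\big(y\mid U(c_w(x))\big).$$
The input density is at most $M/M'\le e^a$, and $Q$ has capacity $b$. So $p_{U,w}\in\mathcal P$. Rotating this task changes only $w$.

**Proposition 12 (Successful Fine-Tuning).** *In this construction, $\mathbb E_U\,\mathrm{opt}_n(p_{U,e_1})\le\log q-b+o(1)$.*

The proof is in Appendix C.

*Proof of Theorem 6(3).* Consider a learner that receives $N$ samples and does not depend on $U$. With probability at least $1-N/M'$, the test input lies in a cell containing no training input. On this event its label is uniform, even given the data and the support of $U$. The average error is therefore at least $(1-N/M')\log q$.

For $N=N_\varepsilon(n)$, Definition 5 and Proposition 12 now give
$$N_\varepsilon(n)\ge M'\,\frac{b-\varepsilon-o(1)}{\log q}.$$
Take logarithms and let $\delta\to0$. ∎

## 5 Related Works

### 5.1 Cross-Modal Fine-Tuning

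Our starting point is the population bound of Tran et al. (2026a). Tran et al. (2026b) give a finite-sample bound, with a VC-dimension term, for cross-modal distillation. Shrestha et al. (2026) and Syrota et al. (2026) give conditions under which an alignment map is identifiable. Hanneke and Kpotufe (2019) determine the value of target data in transfer on a common input space. We instead compare the best use of any source, across an unknown change of basis, with a single from-scratch learner.

### 5.2 Learning Under Symmetry

The closest precedents are the competitive estimators of Orlitsky and Suresh (2015) and Valiant and Valiant (2016). They show that knowing a discrete distribution up to a permutation gives a vanishing advantage. Definition 5 adopts their benchmark, with rotations in place of permutations. For rotations, their conclusion holds up to $d\log d/\kappa$ samples and fails beyond it. We know of no earlier determination of this threshold or of the exponent $r$.

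Ng (2004) and Li et al. (2021) prove sample lower bounds for rotation-equivariant learners on particular tasks. Abbe and Boix-Adserà (2022) use second moments over the group to bound noisy gradient descent. Ellis et al. (2024) show that averaging over a symmetric subset of $SO(d)$ of measure $e^{-K}$ has norm $O(\sqrt{K/d})$ on mean-zero functions when $K\le cd$. Our threshold lies at $K\approx d\log d$, outside that range.

Several proof ideas are borrowed. The preliminary reduction in Lemma 13 is in the spirit of Chang's lemma (Chang, 2002), and its algebraic step is an elementary substitute for the classification of large subgroups of $SO(d)$ (Hsiang and Hsiang, 1967). The energy increments follow Frieze and Kannan (1999). Appendix B uses Lindeberg's replacement method, and Appendix C uses random coding with threshold decoding.

## 6 Limitations and Future Works

Neither the from-scratch learner nor the fine-tuner of Appendix C is shown to be efficient, and the constants are large. The model also excludes known coordinate structure, such as the locality used by convolutional embedders, and input densities whose bound grows with $d$. Gains observed below the threshold may come from these sources, from computation, or from error differences smaller than $\varepsilon$.

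For $n$ of order $d^2$ or larger, Theorem 6 gives $\log N_\varepsilon(n)=\Theta(r)$ but does not identify the constant. We also leave the optimal exponent in Theorem 8 open.

## 7 Conclusion

For bounded-density tasks on the sphere in an unknown basis, feature alignment and target fitting contribute to one information budget, $(a+b)n$. While this budget is below $d\log d$, a from-scratch learner matches every pre-trained model, within a fixed tolerance, with essentially the same data. Above that point, and while $n=o(d^2)$, each further $d$ nats multiplies the possible worth of pre-training by about $e$.

# Supplementary Materials

## A Proof of Proposition 10

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. For a subspace $E\subset\mathbb R^d$, let $\Pi_E$ denote averaging over $O(E^\perp)$. This is conditional expectation given the label and the projection of $x$ onto $E$.

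### A.1 Two Preliminary Lemmas

**Lemma 13 (Reduction to Few Directions).** *If $\|f\|_2\le1$ and $\eta\in(0,1)$, there is a subspace $E$ with $\dim E\le128K/(\eta^4d)$ and $\|f-\Pi_Ef\|_{(K)}\le\eta$.*

*Proof.* If $K\ge\eta^2d^2/128$, take $E=\mathbb R^d$. Otherwise $d\ge12$, and we prove the following claim:

> If $\|f\|_2\le1$ and $\|T_\rho f\|_2>\eta$ for some $\rho\le e^K$, then $\|\Pi_Ff\|_2\ge\eta/2$ for some $F$ with $\dim F\le32K/(\eta^2d)$.

The claim suffices. Start from $E=\{0\}$. While the conclusion of the lemma fails, apply the claim to $f-\Pi_Ef$ and replace $E$ by $E+F$. Each step raises $\|\Pi_Ef\|_2^2$ by at least $\eta^2/4$, so there are at most $4/\eta^2$ steps.

Truncation to harmonics of large finite degree commutes with $T_\rho$ and $\Pi_F$, and it preserves the strict inequality. We may therefore assume that $f$ has finite degree.

**1. Finding a small orbit.** Let $h=T_\rho f/\|T_\rho f\|_2$ and $\lambda=4K/\eta$. Define
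$$\Phi_g(W)=\langle g_W,h\rangle,\qquad\Psi(g)=\log\int e^{\lambda\Phi_g(W)}\,dW .$$
Since $\rho\le e^K$, Jensen's inequality gives $\Psi(f)\ge\lambda\eta-K=3K$.

Let $g$ maximize $\Psi(g)-K\|g\|_2^2$ over the compact convex hull of $\{f_V:V\in O(d)\}$. Then $\lambda\|g\|_2\ge\Psi(g)\ge2K$, so $\|g\|_2\ge\eta/2$.

For an antisymmetric matrix $A$, put $L_Ag=\frac{d}{dt}g_{e^{tA}}\big|_{t=0}$. The hull contains
$$\tfrac12\big(g_{e^{tA}}+g_{e^{-tA}}\big)=g+\tfrac{t^2}2L_A^2g+O(t^4).$$
Let $\nu$ be the probability measure proportional to $e^{\lambda\Phi_g}dW$. Note that $\Phi_{L_Ag}(W)=\frac d{dt}\Phi_g(e^{tA}W)|_{t=0}$. Optimality and integration by parts give
$$0\ \ge\ \lambda\int\Phi_{L_A^2g}\,d\nu-2K\langle g,L_A^2g\rangle\ =\ -\lambda^2\int\Phi_{L_Ag}^2\,d\nu+2K\|L_Ag\|_2^2 .$$
Sum this over an orthonormal basis of the linear space $\{L_Ag\}$. By Bessel's inequality, the corresponding squares $\Phi^2$ sum to at most $1$ at each $W$. The dimension $R$ of this space thus satisfies
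$$R\le\lambda^2/(2K)=8K/\eta^2<d^2/16 .$$

**2. Finding the subspace.** Extend each $g(\cdot,y)$ to a harmonic polynomial on $\mathbb R^d$. Then $L_Ag=\langle\nabla g,Ax\rangle$ is harmonic, so it vanishes on $S$ exactly when it vanishes everywhere. Consequently,
$$\mathfrak m=\mathrm{span}\{x\wedge\nabla g(x,y):x\in\mathbb R^d,\ y\in[q]\}$$
has annihilator $\{A:L_Ag=0\}$ and dimension $R$.

Suppose that $x_1,v_1,\dots,x_m,v_m$ are linearly independent, where $v_i=\nabla g(x_i,y_i)$. Differentiating at $x_i$ in any direction $e$ gives
$$e\wedge v_i+x_i\wedge\nabla^2g(x_i,y_i)e\in\mathfrak m .$$
Pass to the quotient of $\mathbb R^d$ by the span of the $x_i$. The second terms vanish, and the first terms span at least $m(d-2m)$ dimensions. Hence $m(d-2m)\le R$.

This excludes $m=\lceil d/4\rceil$, for which $m(d-2m)\ge d^2/8-2>d^2/16$. By passing to subfamilies it excludes every larger $m$. A maximal family therefore has $m<d/4$ and $m\le2R/d$. Let $F_0$ be the span of its $2m$ vectors, so that $\dim F_0\le32K/(\eta^2d)$.

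By maximality, the projections of $x$ and $\nabla g(x,y)$ onto $F_0^\perp$ are always linearly dependent. So $L_Ag=0$ for every $A$ supported on $F_0^\perp$. Since $\dim F_0^\perp\ge2$, it follows that $g=\Pi_{F_0}g$.

As $g$ is a convex combination of rotations of $f$, some $V$ satisfies $\|\Pi_{F_0}f_V\|_2\ge\eta/2$. The claim holds with $F=VF_0$. ∎

**Lemma 14 (Coding).** *Let $P_1,\dots,P_J$ be orthogonal projections of rank at most $D$ on $L^2$ of a probability space, and let $\zeta\in(0,1)$. The $[0,1]$-valued functions can be divided into at most*
$$\exp\big(\zeta^{-2}[\log(1+J)+D\log(3/\zeta)]\big)$$
*classes, within each of which $\max_j\|P_j(G-G')\|_2\le4\zeta$.*

*Proof.* Given $G$, start with the space $V=\{0\}$, and let $P_V$ be the projection onto $V$. While some $j$ has $\|P_j(G-P_VG)\|_2>\zeta$, add the range of $P_j$ to $V$. Each step raises $\|P_VG\|_2^2$ by more than $\zeta^2$, so there are at most $\zeta^{-2}$ steps.

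Record the indices used, together with a nearest point to $P_VG$ in a fixed $\zeta$-net of the unit ball of $V$. The net can be chosen with at most $(3/\zeta)^{\dim V}$ points. Two functions with the same record satisfy the stated bound by the triangle inequality. ∎

### A.2 The Sharp Exponent

Assume $K\le cd^2$. Apply Lemma 13 to $p/\Lambda$ with accuracy $\eta/(4\Lambda)$. Every $p\in\mathcal P$ is then within $\mathrm{dist}_K$-distance $\eta/4$ of a function $\Lambda\widetilde G_y(x)$, where
$$\widetilde G(x)=G(\sqrt d\,x_1,\dots,\sqrt d\,x_s),\qquad G_y:\mathbb R^s\to[0,1],\qquad s=\lceil CK/d\rceil .$$

It suffices to divide the functions $G:\mathbb R^s\to[0,1]$ into classes on which $\|\widetilde G-\widetilde G'\|_{(K)}\le\eta/(2\Lambda)$. Doing this for each label divides $\mathcal P$ into sets of diameter at most $\eta$, and we choose one task from each set.

The constant in $s$ is large, so losing a constant factor per direction would destroy the exponent. We avoid this loss by measuring the precision of all $s$ directions together.

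Choose $\zeta$ with $3\sqrt\zeta\le\eta/(2\Lambda)$, and put $\beta=\delta/10$. Since $1\le K\le cd^2$, a small enough $c$ ensures
$$s\le\frac{\beta d}2,\qquad 0<\frac{2(2s+3)}{d-2s-3}\le\zeta,\qquad\frac{s^2}2\log\frac1\beta\le\beta K+C .$$
In Steps 1–4, let $|G|\le1$ and $\rho\le e^K$.

**1. Comparing two posterior draws.** Let $w,w'$ be the first $s$ rows of two independent matrices drawn from $\rho$, and let $\Omega=ww'^{\top}$. Write $\gamma_\Omega$ for the joint Gaussian law of two standard vectors $Z,Z'\in\mathbb R^s$ with cross-covariance $\Omega$. Set $[G]_\Omega=\mathbb E_{\gamma_\Omega}G(Z)G(Z')$.

For $1\le j\le d-4$, the law of $j$ coordinates of $\sqrt d\,x$ is within $L^1$ distance $2(j+3)/(d-j-3)$ of the standard Gaussian (Diaconis and Freedman, 1987). Applying this with $j=2s$ gives
$$\|T_\rho\widetilde G\|_2^2=\mathbb E\int G(\sqrt d\,wx)\,G(\sqrt d\,w'x)\,d\sigma(x)\le\mathbb E[G]_\Omega+\zeta.\tag{2}$$

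**2. Bounding their mutual information.** Put $I(\Omega)=-\frac12\log\det(\mathrm{Id}-\Omega^\top\Omega)$. If $w$ is fixed and $w'$ is Haar distributed, this determinant has Wilks' distribution. That is, it is distributed as a product of independent variables
$$X_i\sim\mathrm{Beta}(\alpha_i,s/2),\qquad\alpha_i=(d-s-i+1)/2,\qquad1\le i\le s$$
(Anderson, 2003, Section 8.4).

Take $t=(1-\beta)d/2-s$. Then $\alpha_i-t\ge(\beta d+1)/2$, $\alpha_i+s/2\le d/2$ and $2t\ge(1-2\beta)d$. The digamma bounds $\log(u-\frac12)<(\log\Gamma)'(u)<\log u$ give
$$\mathbb EX_i^{-t}=\frac{\Gamma(\alpha_i+s/2)}{\Gamma(\alpha_i)}\cdot\frac{\Gamma(\alpha_i-t)}{\Gamma(\alpha_i-t+s/2)}\le\beta^{-s/2}.$$
Drawing $w'$ from $\rho$ multiplies probabilities by at most $e^K$. By Markov's inequality,
$$\Pr\{I(\Omega)>R\}\le\zeta,\qquad R\triangleq\frac{K+\frac{s^2}2\log\frac1\beta+\log\frac1\zeta}{(1-2\beta)d}\le\Big(1+\frac\delta2\Big)\frac Kd+C.\tag{3}$$

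**3. Bounding the rank.** Suppose $I(\Omega)\le R$, and let $\varrho_i$ be the singular values of $\Omega$. Put $\mathsf k=d\gamma_\Omega/d\gamma_0$. Diagonalizing the covariance shows that, under $\gamma_\Omega$,
$$\log\mathsf k\overset{d}=I(\Omega)+\tfrac12\sum_i\varrho_i\,(\xi_i^2-\xi_i'^2)$$
for independent standard Gaussians $\xi_i,\xi_i'$. Its variance is $\sum_i\varrho_i^2\le2I(\Omega)$. By Chebyshev's inequality, the set $\{\log\mathsf k>R'\}$ has $\gamma_\Omega$-mass at most $\zeta$, where $R'=R+\sqrt{2R/\zeta}$.

Consider the operator on Gaussian $L^2$ with kernel $\mathsf k\mathbf 1\{\log\mathsf k\le R'\}$. Its norm is at most $1$, because it is dominated by a doubly stochastic kernel. Its squared Hilbert–Schmidt norm is at most $e^{R'}$. It therefore has at most $D=e^{R'}/\zeta^2$ singular values above $\zeta$.

Let $P_\Omega$ project onto the corresponding right singular vectors. Then
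$$|[G]_\Omega|\le\|P_\Omega G\|_2+2\zeta.\tag{4}$$

**4. Discretizing the overlap.** If $I(\Omega)\le R$, the covariance $\Sigma_\Omega$ of $\gamma_\Omega$ has least eigenvalue $1-\max_i\varrho_i\ge e^{-2R}/2$. Thus $\|\Omega-\Omega'\|_F\le\zeta e^{-2R}/3$ implies
$$\|\Sigma_\Omega^{-1/2}\Sigma_{\Omega'}\Sigma_\Omega^{-1/2}-\mathrm{Id}\|_F\le\zeta .$$
The Gaussian KL formula then gives $\mathrm{KL}(\gamma_{\Omega'}\|\gamma_\Omega)\le\zeta^2/2$. By Pinsker's inequality, $|[G]_\Omega-[G]_{\Omega'}|\le\zeta$.

The set $\{I\le R\}$ lies in the Frobenius ball of radius $\sqrt s$. It contains a net $\Omega_1,\dots,\Omega_J$ of this mesh with
$$\log J\le s^2\log\big(1+6\sqrt s\,e^{2R}/\zeta\big).$$
Together with (2)–(4), this gives
$$\|\widetilde G\|_{(K)}^2\le\max_j\|P_{\Omega_j}G\|_2+5\zeta.\tag{5}$$

**5. Counting.** Apply Lemma 14 to the projections $P_{\Omega_j}$, and apply (5) to the difference of two functions in one class. Each class has diameter at most $3\sqrt\zeta$, as required.

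By (3), $D\le Ce^{(1+\delta)K/d}$, while $\log J$ is bounded by a polynomial in $1+K/d$. This proves part 1.

### A.3 Arbitrary Budgets

For part 2 we may assume $K>cd^2$. We treat one label at a time and work with functions $G:S\to[-1,1]$. Put $\zeta=\eta/(12\Lambda)$.

**1. Bounding the rank.** We use the following inequality of Barthe et al. (2011). For any orthonormal basis $(e_i)$ and nonnegative functions $f_i$ on $S$,
$$\int\prod_{i=1}^df_i(We_i)\,dW\le\prod_{i=1}^d\|f_i\|_2 .$$
It passes from $SO(d)$ to $O(d)$ by reflecting one column.

Let $\mathsf k(x,\cdot)$ be the density of $Wx$ when $W\sim\rho\le e^K$. This is the kernel of $T_\rho$, and it is doubly stochastic. Taking $f_i=\mathsf k(e_i,\cdot)^{1/2}$ and applying Jensen's inequality gives $\sum_i\mathbb E_\rho\log\mathsf k(e_i,We_i)\le2K$.

Averaging over the basis shows that $\log\mathsf k(x,Wx)$ has mean at most $2K/d$ for $x\sim\sigma$. Its negative part has mean at most $1$. So $\{\log\mathsf k>R'\}$ has mass at most $\zeta^2$ when $R'=(2K/d+1)/\zeta^2$.

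Removing this part of the kernel changes $T_\rho G$ by a function bounded by $1$ whose $L^1$ norm is at most $\zeta^2$. As in Step 3 of Section A.2, we obtain a projection $P_\rho$ of rank at most $e^{R'}/\zeta^2$ with
$$\|T_\rho G\|_2\le\|P_\rho G\|_2+2\zeta .$$

**2. Discretizing the operators.** Schur orthogonality gives
$$\dim(\mathcal H_\ell)\,\big\|T_\rho|_{\mathcal H_\ell}\big\|_{HS}^2\le\int\rho^2\le e^K .$$
Put $m=e^K/\zeta^2$. Discarding the spaces $\mathcal H_\ell$ of dimension above $m$ changes $T_\rho$ by at most $\zeta$ in operator norm. Since $\dim\mathcal H_\ell\ge\ell$, the remaining spaces have degree at most $m$ and total dimension at most $2m^2$.

By the matrix Hoeffding inequality (Tropp, 2012), the mean of a random orthogonal matrix of size at most $2m^2$ is within $\zeta$ of some average of $O(\zeta^{-2}\log m)$ of its values. Apply this to the action of $W\sim\rho$ on the remaining spaces.

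Round each sampled rotation to a $(\zeta/m)$-net of $O(d)$ in operator norm, which has at most $(3m/\zeta)^{d^2}$ points. This costs another $\zeta$, because $\mathcal H_\ell$ embeds in the $\ell$-th tensor power of $\mathbb R^d$.

Every $T_\rho$ is thus within $3\zeta$ of one of $\exp(CK^2d^2)$ operators. For each such operator that occurs, choose one representative $\rho_j$. Then
$$\|G\|_{(K)}\le\max_j\|P_{\rho_j}G\|_2+8\zeta .$$

**3. Counting.** Lemma 14 divides the $[0,1]$-valued functions into classes of diameter at most $12\zeta=\eta/\Lambda$. The logarithm of their number is at most $C(K^2d^2+e^{CK/d})$. Since $d\le(K/d)/c$, the first term is polynomial in $K/d$. Applying this to each $p(\cdot,y)/\Lambda$ proves part 2.

### A.4 Lipschitz Tasks

Here $\|\nabla p\|_2^2\le\tau^2d$. The spherical Laplacian has eigenvalue $\ell(\ell+d-2)\ge\ell d$ on $\mathcal H_\ell$ for $\ell\ge2$. Hence truncation to degree $k=\lceil64\tau^2/\eta^2\rceil+1$ changes $p$ by at most $\eta/8$ in $L^2$.

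Choose $E$ by Lemma 13 with $\|p-\Pi_Ep\|_{(K)}\le\eta/8$ and $\dim E\le s=\min(d,\lceil CK/d\rceil)$. On the sphere, an $O(E^\perp)$-invariant polynomial of degree at most $k$ is a polynomial of degree at most $k$ in the coordinates of $E$.

After a rotation, $p$ is therefore within $\eta/4$ of the ball of radius $\Lambda$ in a fixed space of dimension at most $q(s+1)^k$. Cover that ball by balls of radius $\eta/4$, and choose one task for each ball that is used. This gives the required net. ∎

## B Proof of Proposition 11

Rotating $p_0$ does not change $\bar p^{[n']}$, so assume $\|p-p_0\|_{(K)}\le\eta$. Note that $\eta\le\bar p\le\Lambda$ and $\|p_0-\bar p\|_1\le2\eta$. Define the hybrid densities
$$\mu_j(z_1,\dots,z_{n'})=\int\prod_{i\le j}p(Wz_i)\prod_{i>j}\bar p(Wz_i)\,dW .$$
The divergence to be bounded is $\mathbf A+\mathbf B$, where
$$\mathbf A=\int\mu_{n'}\log\mu_{n'}-\int\mu_0\log\mu_0,\qquad\mathbf B=\int(\mu_0-\mu_{n'})\log\mu_0 .$$

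Fix $j$. Under $\mu_j$ and $\mu_{j-1}$, the samples other than $z_j$ have the same density $m$ and give the same posterior
$$\rho(W)=m^{-1}\prod_{i\ne j}p_i(Wz_i),\qquad p_i\in\{p,\bar p\}.$$
The two conditional densities of $z_j$ are $T_\rho p$ and $T_\rho\bar p$.

**1. Bounding the posterior.** Let $\nu_i$ be the density of the product of $\sigma$ and the label marginal of $p_i$. At the rotation $W$ that generated the data,
$$\log\rho(W)=\sum_{i\ne j}\log\frac{p_i}{\nu_i}(Wz_i)+\log\frac{\prod_{i\ne j}\nu_i(z_i)}m .$$

The terms of the sum are independent, with means $\mathrm{KL}(p_i\|\nu_i)$. For a task in $\mathcal P$, this divergence equals $\mathrm{KL}(p_X\|\sigma)+I(x;y)\le\kappa$. Joint convexity gives the same bound for $\bar p$. This is where alignment and fitting add.

Each term has second moment at most $v$, since $\int f\log^2f\le1+\log^2\Lambda$ for every density $f\le\Lambda$. The final ratio has mean at most $1$. Chebyshev's and Markov's inequalities therefore give $\Pr\{\rho(W)>e^{K-1}\}\le2\eta$.

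Given the data, $W$ has density $\rho$. So this probability is the expected posterior mass of $\{\rho>e^{K-1}\}$. Remove that mass and spread it uniformly. The result is a density $\tilde\rho\le e^{K-1}+1\le e^K$ with $\mathbb E\|\rho-\tilde\rho\|_1\le4\eta$. Hence
$$\mathbb E\|T_\rho(p-\bar p)\|_1\le\|p-p_0\|_{(K)}+\|p_0-\bar p\|_1+2\,\mathbb E\|\rho-\tilde\rho\|_1\le11\eta.\tag{6}$$

**2. Bounding A.** Put $\psi(u)=u\log u$. By the chain rule, the $j$-th increment of $\mathbf A$ is
$$\mathbb E\int\big[\psi(T_\rho p)-\psi(T_\rho\bar p)\big]\,d\omega .$$
For $u\in[0,\Lambda]$ and $u'\in[\eta,\Lambda]$, convexity places the secant slope of $\psi$ between $\log\eta$ and $1+\log\Lambda$. So $|\psi(u)-\psi(u')|\le L|u-u'|$. By (6), $\mathbf A\le11\eta Ln'$.

**3. Bounding B.** In $\int(\mu_{j-1}-\mu_j)\log\mu_0$ we may subtract from $\log\mu_0$ any function that does not depend on $z_j$. We may thus replace $\mu_0$ inside the logarithm by its conditional density for $z_j$, which lies in $[\eta,\Lambda]$. By (6), each increment is at most $11\eta L$. Thus $\mathbf B\le11\eta Ln'$, which completes the proof. ∎

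## C Proof of Proposition 12

The fine-tuner knows $U$ and must locate the true direction $w^*$. Fix $\gamma\in(0,1/2)$ with $\gamma(\Lambda+\kappa)\le\delta\kappa/2$. Call a direction $w$ *plausible* if
$$\sum_{i\le n}\log p_{U,w}(z_i)\ge(1-\gamma/2)\,\kappa n .$$
Draw $\hat w$ uniformly from the plausible directions, or from $\sigma$ if they have measure zero.

This procedure is rotation equivariant, so we may take $w^*$ uniform. All probabilities include the choice of $U$. Put $\Delta(w)=\sigma\{x:c_w(x)\ne c_{w^*}(x)\}$. We show that $\Pr\{\Delta(\hat w)\ge\gamma\}\to0$.

**1. Bounding the plausible set from below.** At $w^*$, the terms of the sum are i.i.d. and bounded, with mean $\log(M/M')+b\to\kappa$. So $w^*$ is plausible with probability tending to $1$.

The cells $(c_w(x_i))_{i\le n}$ are constant on the regions of an arrangement of at most $nM$ affine hyperplanes in $w$. The number of regions is at most $(enM/d)^d=M^de^{o(n)}$.

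Fix $\beta>0$. If the inputs were uniform and independent of $w^*$, the region containing $w^*$ would have measure below $M^{-d}e^{-\beta n}$ with probability at most $e^{-\beta n+o(n)}$.

Given $w^*$, the actual law of the inputs, averaged over $U$, has density at most $e^{aJ}$ with respect to $\sigma^{\otimes n}$. Here $J$ counts the inputs whose cell has already appeared. Indeed, any $j$ distinct entries of $U$ are all nonzero with probability at most $(M'/M)^j$. The second moment of this density is at most $(1+e^{2a}n/M)^n=e^{o(n)}$.

By Cauchy–Schwarz, with probability tending to $1$,
$$\sigma\{\text{plausible }w\}\ge M^{-d}e^{-\beta n}.\tag{7}$$

**2. Testing a fixed wrong direction.** Fix $w$ and $w^*$. Let $\mathcal F_i$ record the first $i$ samples and the entries of $U$ at their cells under both directions. The likelihood of these samples depends only on the recorded entries. So, given $\mathcal F_i$, the table is uniform among those that agree with at most $2n$ recorded entries.

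Since $n/M\to0$, the recorded cells have measure $o(1)$. Any two unrecorded entries are within $o(1)$, in total variation, of independent variables that equal $0$ with probability $1-e^{-a}$ and are otherwise uniform on $[q]$. For $\theta\in(0,1]$ it follows that, uniformly in $w$, $i$ and the history,
$$\mathbb E\big[p_{U,w}(z_{i+1})^\theta\mid\mathcal F_i\big]=\mathbb E\Big[\int p_{U,w^*}\,p_{U,w}^\theta\,d\omega\ \Big|\ \mathcal F_i\Big]\le\Delta(w)+(1-\Delta(w))\,m(\theta)+o(1),$$
where
$$m(\theta)=\sum_yQ(y\mid1)\,\big(e^aq\,Q(y\mid1)\big)^\theta .$$
To see this, note that inputs with two different cells contribute at most $1+o(1)$, by near-independence and Jensen's inequality. Inputs with equal cells contribute $m(\theta)+o(1)$.

We have $m(0)=1$, $m'(0)=\kappa$ and $1\le m(\theta)\le\Lambda$. We now apply the exponential Markov inequality twice.

- The function $\log(\gamma+(1-\gamma)m(\theta))$ has derivative $(1-\gamma)\kappa<(1-\gamma/2)\kappa$ at $0$. A small $\theta$ therefore gives $c_\gamma>0$ such that, for large $d$,
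$$\Pr\{w\text{ is plausible}\}\le e^{-c_\gamma n}\qquad\text{if }\Delta(w)\ge\gamma.\tag{8}$$
- Taking $\theta=1$ gives, for large $d$,
$$\Pr\{w\text{ is plausible}\}\le(1+\gamma\Lambda+o(1))^ne^{-(1-\gamma/2)\kappa n}\le e^{-(1-\delta/2)\kappa n}\qquad\text{if }\Delta(w)>1-\gamma.\tag{9}$$

**3. Bounding the measure of nearby directions.** For large $d$, the density of $\sqrt d\,x_1$ is at most $1$, and it converges locally uniformly to the Gaussian density. Apart from cells of total probability at most $\gamma/2$, every cell therefore has width at most $C_\gamma/(M\sqrt d)$.

If $\Delta(w)\le1-\gamma$, it follows that
$$\frac\gamma2\le\sigma\Big\{\sqrt d\,|\langle w-w^*,x\rangle|\le\frac{C_\gamma}M\Big\}\le\frac{2C_\gamma}{M\,|w-w^*|}.$$
These directions lie in a cap of radius $C_\gamma'/M$. Their measure is at most $(C_\gamma'/M)^{d-1}=M^{-d}e^{o(n)}$.

**4. Bounding the error.** Recall that $M^d\le e^{(1-\delta)\kappa n}$. By (8), (9) and Step 3, the plausible directions with $\Delta(w)\ge\gamma$ have expected measure at most
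$$M^{-d}\big(e^{-c_\gamma n+o(n)}+e^{-\delta\kappa n/2}\big).$$
Compare this with (7), taking $\beta<\min(c_\gamma,\delta\kappa/2)$. We obtain $\Pr\{\Delta(\hat w)\ge\gamma\}\to0$.

The fine-tuner predicts
$$\pi(y\mid x)=(1-\sqrt\gamma)\,Q\big(y\mid U(c_{\hat w}(x))\big)+\sqrt\gamma/q,$$
and predicts uniformly when the table entry is $0$. Since the input density is at most $e^a$, it reads the wrong cell with probability at most $e^a\gamma+o(1)$. Its error, averaged over $U$, is at most
$$\log q-b-\log(1-\sqrt\gamma)+\big(e^a\gamma+o(1)\big)\log(q/\sqrt\gamma).$$
For each $U$, the error is the same for all $w^*$, so it bounds $\mathrm{opt}_n(p_{U,e_1})$ from above. Letting $\gamma\to0$ completes the proof. ∎
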